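# Monotonicity of the smoothing bias in kernel estimation of mutual information

Claude

*Autonomous unpublished manuscript*

**The jackknife estimator of mutual information (MI) [Zeng X, Xia Y, Tong H (2018) *Proc Natl Acad Sci USA* 115:9956–9961] maximizes a kernel criterion over one bandwidth $h$. In large samples, the shape of this criterion is governed by Kullback–Leibler biases $D(f\,\|\,f*K_h)$. We ask whether such a bias must increase with $h$. For the multivariate Laplace kernel it does, for every density in every dimension. For every normal scale mixture kernel whose bivariate version is bounded, monotonicity fails in all sufficiently high dimensions. For the Gaussian kernel in dimension $d$, enlarging the bandwidth can divide the bias by a factor of order $d^{3/2}$, and by no more. Consequently, for two vectors of large dimension $d$, there are smooth positive copula densities under which the Gaussian jackknife criterion almost surely has at least $\lfloor d^{1/4}\rfloor$ local maxima in all large samples. Exact monotonicity for the Gaussian kernel in low dimensions remains open.**

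mutual information | bandwidth | Kullback–Leibler bias | Laplace kernel | heat flow

Any kernel estimator of MI needs a rule for its bandwidths. Zeng, Xia, and Tong (1) set them all equal and maximize a leave-one-out criterion over the common value. They describe the criterion as unimodal for partially dependent variables and support this by an expansion for small bandwidths, in which a falling variance term meets a rising bias term. For that picture to hold over the whole range of the search, the bias has to keep rising. This suggests a basic question. If a density is smoothed more, does it move further from the original in Kullback–Leibler divergence?

Three groups of results are related to this question. The first concerns multiple optima. Cross-validation curves can have several local minima (2), as can the exact mean integrated squared error (3). For the Gaussian kernel these are finite-sample effects, since Plancherel's identity makes the integrated squared bias monotone. The second group consists of the strong converse inequalities of approximation theory (4). They imply that the Gaussian smoothing error in an $L^p$ norm is monotone up to a constant factor, and they are the closest results that we know. The third group concerns information measures. Ref. 5 studies the Kullback–Leibler loss for shrinking bandwidths, and ref. 6 studies it in high dimensions. Entropy, and the information between a variable and its noisy version, are monotone along the heat flow (7, 8). The usual data-processing argument for such facts does not apply directly here, because only one argument of the divergence is smoothed.

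In this paper, we show that the answer depends on the kernel and the dimension. We prove an exact inequality for the Laplace kernel and show that, among normal scale mixtures, its singularity at the origin cannot be avoided. We then find the sharp order of the failure for the Gaussian kernel and draw the consequences for the jackknife criterion.

> **Significance**
>
> Bandwidth selection is usually explained as a trade between a variance that falls and a bias that rises. For the logarithmic loss behind entropy and mutual information, we show that the bias always rises under the Laplace kernel. Under the Gaussian kernel in high dimensions, it can oscillate between very large and very small values, which creates local optima that more data do not remove.

## The Jackknife Curve and Its Bias

Let $\gamma_t$ be the $N(0,t\mathbf I_d)$ density. For a random variable $S>0$, consider the kernel
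$$K_h=E\,\gamma_{h^2S}.$$
Ref. 1 asks that the joint density estimate integrate to the marginal estimates. By Schoenberg's theorem (9), these normal scale mixtures are exactly the spherical kernels that have this property in all dimensions. The choice $S=1$ gives the *Gaussian kernel*, which is also a product kernel as in ref. 1. A standard exponential $S$ gives the multivariate *Laplace kernel*. For a density $f$ on $\mathbb R^d$, define the bias
$$B_f(h)=D(f\,\|\,f*K_h)=\int f\log\frac{f}{f*K_h}\in[0,\infty].$$

Let $\mathbf X\in\mathbb R^P$ and $\mathbf Y\in\mathbb R^Q$ have a joint density. Let $\mathbf U$ and $\mathbf V$ be their coordinatewise uniform transformations, with copula densities $c_{\mathbf U}$, $c_{\mathbf V}$, and $c_{\mathbf{UV}}$. The estimator of ref. 1 is the maximum over $h>0$ of
$$\hat I_3(h)=\frac1n\sum_{i=1}^n\log\frac{\hat c^{\setminus i}_{\mathbf{UV}}(\mathbf u_i^\star,\mathbf v_i^\star)}{\hat c^{\setminus i}_{\mathbf U}(\mathbf u_i^\star)\,\hat c^{\setminus i}_{\mathbf V}(\mathbf v_i^\star)}.$$
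Here $(\mathbf u_i^\star,\mathbf v_i^\star)$ are the normalized ranks of an i.i.d. sample, and each $\hat c^{\setminus i}$ is the kernel estimate with bandwidth $h$ that omits observation $i$. The population version is
$$I(h)=E\log\frac{(c_{\mathbf{UV}}*K_h)(\mathbf U,\mathbf V)}{(c_{\mathbf U}*K_h)(\mathbf U)\,(c_{\mathbf V}*K_h)(\mathbf V)}.$$
For bounded copula densities,
$$MI-I(h)=B_{c_{\mathbf{UV}}}(h)-B_{c_{\mathbf U}}(h)-B_{c_{\mathbf V}}(h).\tag{1}$$

We also use the mirrored version $\bar I(h)$, in which each density is extended by repeated reflection in the faces of the unit cube before it is smoothed (compare ref. 10). Suppose that $\mathbf U$ and $\mathbf V$ are each uniform on their cubes, which is automatic when $P=Q=1$. If $MI<\infty$, then
$$MI-\bar I(h)=D(c_{\mathbf{UV}}\,\|\,\bar c_h),\tag{2}$$
where $\bar c_h$ is the mirrored smoothing of $c_{\mathbf{UV}}$.

## Monotonicity of the Bias

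Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line, and $d_0$ is a fixed integer. They are absolute unless stated otherwise. All proofs are in the *Appendix*.

**The Laplace Kernel.** The first result needs no regularity conditions.

**Theorem 1.** *For the Laplace kernel, every $d\ge1$, every density $f$ on $\mathbb R^d$, and all $0<h<h'$,*
$$B_f(h')\ \ge\ B_f(h)+\frac{h^2}{h'^2-h^2}\,D(f*K_{h'}\,\|\,f*K_h).$$
*In particular, $B_f$ is strictly increasing wherever it is finite.*

For $d\geq2$, the Laplace kernel is infinite at the origin. A leave-one-out estimate remains well defined, since it never evaluates the kernel there in the absence of ties. One might still prefer a bounded kernel. The bivariate kernel has maximum $E(1/S)/(2\pi h^2)$, so the next result rules this out if monotonicity is wanted in every dimension.

**Theorem 2.** *Suppose that $E(1/S)<\infty$. There are bandwidths $h<h'$ such that, for every sufficiently large $d$, some smooth compactly supported density on $\mathbb R^d$ satisfies $B_f(h')<B_f(h)$.*

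*Theorem 2* covers the Gaussian kernel, all Student kernels, and every gamma-distributed $S$ with shape greater than 1. The Laplace kernel has shape 1 and lies on the boundary.

**The Gaussian Kernel.** Our main result determines how large the failure can be.

**Theorem 3.** *For the Gaussian kernel,*

*a) for every $d\ge1$, every density $f$ on $\mathbb R^d$, and all $0<h<h'$,*
$$B_f(h)\le C\,d^{3/2}B_f(h');$$

*b) for every $d\ge d_0$, there is a smooth compactly supported density $f$ on $\mathbb R^d$ such that, for all integers $1\le k\le d^{1/4}$,*
$$B_f\big(\sqrt k\big)\le\frac{Ck^2}{d}\qquad\text{and}\qquad B_f\Big(\sqrt{k\pm\tfrac12}\Big)\ge\frac{\kappa\sqrt d}{k}.$$

Taking $k=1$ in part *b* shows that the order $d^{3/2}$ in part *a* is sharp.

The exponent has the following heuristic explanation. Adding Gaussian noise of variance $h^2$ increases $u=|x|^2/d$ by almost exactly $h^2$. Place the mass on thin spherical shells at the integer values of $u$ between $J$ and $2J$, with slowly varying weights. When $h^2=1$, each shell lands on the next one. The shift in weights costs about $J^{-2}$, and the blurring of the shells costs about $(J/d)^2$. When $h^2=1/2$, the shells land in the gaps, which costs about $d/J$. The ratio is largest at $J=\sqrt d$.

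## Shape of the Jackknife Curve

**Theorem 4.** *a) Suppose that $\mathbf U$ and $\mathbf V$ are each uniform and that $MI<\infty$. With the Laplace kernel, $\bar I(h)$ is strictly decreasing unless $\mathbf X$ and $\mathbf Y$ are independent. With the Gaussian kernel, for all $0<h<h'$,*
$$MI-\bar I(h)\le C(P+Q)^{3/2}\{MI-\bar I(h')\}.$$

*b) Take the Gaussian kernel and $P=Q=d\ge d_0$. There is a smooth, strictly positive copula density on $[0,1]^{2d}$, with $\mathbf U$ and $\mathbf V$ each uniform, that attains the factor in part a up to a constant. Under this density, almost surely for all large $n$, the unmirrored criterion $\hat I_3$ has at least $\lfloor d^{1/4}\rfloor$ local maxima, separated by valleys of depth at least $\kappa d^{1/4}$.*

These maxima stay away from zero as $n$ grows. They are compatible with the small-bandwidth expansion of ref. 1, but they show that it does not imply global unimodality.

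## Discussion

The Kullback–Leibler smoothing bias is exactly monotone for the Laplace kernel. For the Gaussian kernel, it is monotone up to a factor of sharp order $d^{3/2}$. Since $B_f(h)$ is also the population bias of the kernel entropy estimator, the same conclusions apply to the population criterion of likelihood cross-validation.

The results have three limitations. First, we have not found the smallest dimension in which Gaussian monotonicity fails. In dimensions one and two, we prove it only up to an absolute constant. Second, *Theorem 4a* concerns the mirrored population curve with uniform $\mathbf U$ and $\mathbf V$. In general, the bias in Eq. **1** is a difference of divergences, for which we claim no monotonicity. Third, *Theorem 4b* does not say how large a sample is needed before the extra maxima appear.

## Appendix

Write $f_t=f*\gamma_t$, $f_0=f$, and $p(E)=\int_Ep$. Let $\psi(x,y)=x\log(x/y)-x+y$. This function is nonnegative, jointly convex, and homogeneous of degree one, and $D(p\|q)=\int\psi(p,q)$.

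### A. Proof of Theorem 1

The argument is an entropic counterpart of the monotonicity properties of resolvents in Hilbert space (11).

The operator $R_tf=f*K_{\sqrt t}$ has Fourier multiplier $(1+t|\omega|^2/2)^{-1}$. Hence
$$R_tf=R_r\{(r/t)f+(1-r/t)R_tf\},\qquad 0<r<t.\tag{3}$$
Put $s=h^2$, $t=h'^2$, $p=R_tf$, $q=R_sf$, and $\rho=p/q$. Comparing the two exponential mixing densities gives $\rho\ge s/t$. By data processing, $D(p\|q)$ is at most the divergence between these exponential laws, which is finite.

For $0\le r<s$, let
$$p^{(r)}=p+\frac rt(f-p),\qquad q^{(r)}=q+\frac rs(f-q).$$
By Eq. **3**, $R_r$ maps $p^{(r)}$ to $p$ and $q^{(r)}$ to $q$. Therefore $D(p^{(r)}\|q^{(r)})\ge D(p\|q)$. The left side is finite, because
$$\psi(p^{(r)},q^{(r)})\le\psi\Big(\frac rtf,\frac rsf\Big)+\psi\Big(\big(1-\tfrac rt\big)p,\big(1-\tfrac rs\big)q\Big).$$
By convexity, the difference quotients of $\psi(p^{(r)},q^{(r)})$ at $r=0$ decrease as $r\downarrow0$. Monotone convergence gives
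$$\int\Big\{\frac{(f-p)\log\rho}{t}+\frac{(f-q)(1-\rho)}s\Big\}\ge0.$$
Now $\int p\log\rho=D(p\|q)$, $\int q(1-\rho)=0$, and $1-\rho\le-\log\rho$. It follows that
$$\Big(\frac1s-\frac1t\Big)\int f\log\frac qp\ \ge\ \frac{D(p\|q)}t.$$
The integral is finite, since $q/p\le t/s$. The identity $D(f\|p)=D(f\|q)+\int f\log(q/p)$ proves the inequality. The Fourier multipliers show that $p\ne q$, which gives strictness. ∎

### B. Proof of Theorem 3a

By scaling, take $h'=1$ and $s=h^2<1$. We may assume that $\delta=D(f\|f_1)<\infty$.

For nonnegative integrable functions, let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is jointly convex, and it does not increase under convolution with a density. For densities, $H^2\le D$. Hence, for $r\ge0$ and integers $j\ge0$,
$$H(f_r,f_{r+j})\le j\sqrt\delta.\tag{4}$$
We also use the elementary bound $p(\{p>4q\})\le4H^2(p,q)$.

**Step 1: Hellinger distance.** We show that
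$$\eta:=\sup_{0\le r\le1}H(f,f_r)\le C\sqrt{d\delta}.\tag{5}$$
This step adapts the absorption argument used for norms in ref. 4.

Set $k=\lceil1000\sqrt d\rceil$, $\alpha=3\sqrt d/k$, $\theta=1/(2\sqrt d)$, and
$$q=\tfrac12\{\gamma_{k/(1-\theta)}+\gamma_{k/(1+\theta)}\}.$$
With $\chi(z)=|z|^2/k-d$, the time derivative of $\gamma_t$ at $t=k$ is $\dot\gamma_k=\chi\gamma_k/(2k)$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $q\ge e^{-1/8}\cosh(\theta\chi/2)\gamma_k$. Thus $|\dot\gamma_k|\le\alpha q$. From the identity
$$f_{k+s}-f_k=s(f_{k+1}-f_k)+\int_0^1(\mathbf 1_{r<s}-s)\,\dot\gamma_k*(f_r-f)\,dr,$$
we obtain
$$|f_{k+s}-f_k|\le|f_{k+1}-f_k|+\alpha\int_0^1w_r\,dr,\qquad w_r=q*|f_r-f|.$$

For $w\ge0$, the functional $H(f_k+w,f_k)$ is increasing and subadditive in $w$, and its square is convex and vanishes at zero. A pointwise comparison also shows that
$$H(p+|p'-p|,p)\le H(p',p)\le3H(p+|p'-p|,p).$$
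Consequently,
$$H(f_{k+s},f_k)\le3\sqrt\delta+3\sqrt\alpha\,\sup_rH(f_k+w_r,f_k).$$

Let $g=q*f$. Both times in the definition of $q$ are within $k$ of $k$, so Eq. **4** gives $H(g,f_k)\le k\sqrt\delta+\eta$. Adding a common nonnegative function to both arguments does not increase $H$. Therefore
$$H(f_k+w_r,f_k)\le H(g+w_r,g)+2H(g,f_k)\le3\eta+2k\sqrt\delta,$$
where we used $H(g+w_r,g)\le H(f+|f_r-f|,f)\le\eta$. Applying Eq. **4** twice more,
$$H(f,f_s)\le2k\sqrt\delta+H(f_k,f_{k+s})\le Ck\sqrt\delta+9\sqrt\alpha\,\eta.$$
This holds for every $s\in[0,1]$, and $9\sqrt\alpha<1/2$. Eq. **5** follows.

Let $E_\ell=\{f>e^\ell f_s\}$. Eq. **5** implies
$$f(E_\ell)\le Cd\delta,\qquad\ell\ge2.\tag{6}$$

**Step 2: Large likelihood ratios.** We show that
$$f(E_\ell)\le C(1+d/\ell)^2\delta,\qquad\ell\ge10.\tag{7}$$
We use a coupling with a change of measure, a device familiar from Harnack inequalities (12).

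Let $j=\lceil Ad/\ell\rceil$, where $A$ is a large absolute constant, and let $\rho=\sqrt{1-s/j}$. Take $W\sim f$. Independently, take $Z'\sim\gamma_j$ and $Z\mid Z'\sim N(\rho Z',s\mathbf I_d)$. Then $W+Z$ and $W+Z'$ both have density $f_j$. The pair $(Z,Z')$ is exchangeable, so $Z'=\rho Z+\sqrt s\,\xi$, with $\xi$ standard normal and independent of $(W,Z)$.

Put $\Lambda=\gamma_s(Z-\rho Z')/\gamma_s(Z-Z')$. Since $1-\rho\le s/j$,
$$\begin{aligned}\log\Lambda&=\frac{1-\rho}{2s}\Big\{(\rho^3+\rho^2-2\rho)|Z|^2+2\sqrt s(\rho^2+\rho-1)Z\cdot\xi+(1+\rho)s|\xi|^2\Big\}\\&\le\frac{|Z\cdot\xi|+|\xi|^2}{j}.\end{aligned}$$
On $\{|Z|\le5\sqrt{jd}\}$, the conditional mean of the last expression given $(W,Z)$ is at most $5\sqrt{d/j}+d/j\le\ell/40$, by the choice of $A$. There, Markov's inequality gives $\Pr(\Lambda>e^{\ell/2}\mid W,Z)\le1/20$. For $|z|>5\sqrt{jd}$, we have $\gamma_j(z)\le\gamma_{2j}(z)/20$. Writing $E=E_\ell$, we conclude that
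$$\Pr(W+Z\in E,\ \Lambda>e^{\ell/2})\le\{f_j(E)+f_{2j}(E)\}/20.$$

Let $G=\{f_j\le4f\}$. By Eq. **4**, $\Pr(W+Z'\notin G)\le4j^2\delta$. By the definition of $\Lambda$,
$$\Pr(W+Z\in E,\ W+Z'\in G,\ \Lambda\le e^{\ell/2})\le e^{\ell/2}\int_E(f_j\mathbf 1_G)*\gamma_s\le4e^{-\ell/2}f(E).$$
The sum of these three bounds is at least $f_j(E)$. Eq. **4** also gives $|\sqrt{f_i(E)}-\sqrt{f(E)}|\le i\sqrt\delta$ for $i=j,2j$. Hence
$$f(E)\le2f_j(E)+2j^2\delta\le(0.4+8e^{-\ell/2})f(E)+11j^2\delta,$$
which proves Eq. **7**.

**Step 3: The extreme tail.** Let $E'_\ell=\{f_1>e^\ell f_s\}$, with $\ell\ge7d$. Partition $\mathbb R^d$ into cubes $\Gamma$ of side $\sqrt s$, and let $\Gamma^*$ be the concentric cube of side $3\sqrt s$. For $x\in\Gamma$,
$$f_s(x)\ge(2\pi s)^{-d/2}e^{-2d}f(\Gamma^*),\qquad f_1(\Gamma^*)\ge s^{d/2}e^{-d/8}f_1(x).$$
The second bound follows by integrating $f_1(x+z)+f_1(x-z)\ge2e^{-|z|^2/2}f_1(x)$ over the centered cube of side $\sqrt s$.

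If $\Gamma$ meets $E'_\ell$, these bounds give $f(\Gamma^*)\le e^{4d-\ell}f_1(\Gamma^*)\le f_1(\Gamma^*)/4$. Hence $f_1(\Gamma^*)\le4\int_{\Gamma^*}(\sqrt{f_1}-\sqrt f)^2$. Almost every point lies in $3^d$ of the enlarged cubes, so
$$f(E'_\ell)\le4\cdot3^de^{4d-\ell}\delta\qquad\text{and}\qquad\int_{7d}^\infty f(E'_\ell)\,d\ell\le\delta.\tag{8}$$

**Step 4: Conclusion.** We use the elementary inequalities
$$x\{\log(x/y)-2\}_+\le\psi(x,y)\le C(\sqrt x-\sqrt y)^2+x\{\log(x/y)-2\}_+$$
and
$$\{\log(f/f_s)-2-7d\}_+\le\{\log(f/f_1)-2\}_++\{\log(f_1/f_s)-7d\}_+.$$
Together with Eqs. **5** and **8**, they give
$$D(f\|f_s)\le Cd\delta+\int_2^{2+7d}f(E_\ell)\,d\ell+2\delta.$$
Use Eq. **6** for $\ell\le10\sqrt d$ and Eq. **7** for larger $\ell$. Each range contributes at most $Cd^{3/2}\delta$. ∎

### C. Spherical Densities

Let $d\ge16$ and $1\le J\le\sqrt d$. Let $W$ have a spherical density $f$ such that $|W|^2/d$ has a smooth density $F\le1$ supported in $[J,2J]$. Write $F_t$ for the density of $|W+\sqrt tZ|^2/d$, where $Z$ is standard normal and independent of $W$. Divergences between spherical densities equal those between the corresponding radial densities. We need three facts.

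First,
$$|W+\sqrt tZ|^2/d=|W|^2/d+t+\zeta_t,\qquad\zeta_t=2\sqrt t\,W\cdot Z/d+t(|Z|^2/d-1).$$
Given $W$, the first term of $\zeta_t$ is normal with variance at most $8t/\sqrt d$. Normal and chi-square tail bounds give
$$\Pr(|\zeta_t|\ge1/4)\le4e^{-\kappa\sqrt d/t},\qquad0<t\le\sqrt d.\tag{9}$$

Second, on the support of $f$,
$$f\le1\qquad\text{and}\qquad f_t\ge(2\pi t)^{-d/2}e^{-4Jd/t}.\tag{10}$$
Indeed, if $v(u)$ is the volume of the ball of radius $\sqrt{du}$, then $f=F/v'$ and $v'(u)=d\,v(u)/(2u)\ge1$ on $[J,2J]$. The second bound holds because the support has diameter at most $2\sqrt{2Jd}$.

Third, for $0<u\le4J$ there is a random variable $N_t$, depending on $u$, such that
$$F_t(u)=E\,F(u-t+N_t),\qquad EN_t=\frac{4t}d,\qquad\|N_t\|_8\le\frac{4t}d+C\sqrt{\frac{Jt}d}.\tag{11}$$
To see this, extend $F_t$ by zero to $u\le0$. The heat equation becomes
$$\partial_tF_t=(2u_+/d)F_t''-(1-4/d)F_t'.$$
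Let $T$ solve $\mathrm dT_r=-(1-4/d)\,\mathrm dr+2\sqrt{(T_r)_+/d}\;\mathrm d\beta_r$ with $T_0=u$, where $\beta$ is a Brownian motion. By Itô's formula, $F_{t-r}(T_r)$ is a bounded martingale, so $F_t(u)=EF(T_t)$. Also, $(T_r)_+^4$ has drift $(40/d-4)(T_r)_+^3\le0$, so $E(T_r)_+^4\le u^4$. The martingale part $M$ of $T$ has quadratic variation $(4/d)\int_0^t(T_r)_+\,\mathrm dr$. The Burkholder–Davis–Gundy inequality (13) gives $EM_t^8\le CE\langle M\rangle_t^4\le C(ut/d)^4$. Take $N_t=4t/d+M_t$.

Below, $w$ is a fixed, nonzero, smooth function with values in $[0,1]$ and support in $[1,2]$.

### D. Proof of Theorem 3b

Fix a nonzero, smooth, 1-periodic function $b$ with values in $[0,1]$, supported in $\Sigma=\{u:\operatorname{dist}(u,\mathbb Z)\le1/8\}$. Set
$$J=\sqrt d,\qquad a(u)=b(u)w(u/J),\qquad F=a^8/A,\qquad A=\int a^8.$$
For large $d$, we have $A\ge\kappa J\ge1$, so section C applies.

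**Half-integer times.** If $t=k\pm1/2$, then $|W|^2/d+t$ is at distance at least $1/4$ from $\Sigma$. Since $F(\Sigma)=1$, data processing and Eq. **9** give
$$D(f\|f_t)\ge-\log F_t(\Sigma)\ge\kappa\sqrt d/k-\log4.$$
The last term can be absorbed for large $d$, because $\sqrt d/k\ge d^{1/4}$.

**Integer times.** Put $\sigma^2=k/\sqrt d\le d^{-1/4}$. Fix $u\in(0,4J]$, write $a=a(u)$, and let $\Delta=a(u-k+N_k)-a$. Periodicity gives $|a(u-k)-a(u)|\le Ck/J=C\sigma^2$. The first two derivatives of $a(\cdot)$ are bounded, so Taylor's formula and Eq. **11** yield
$$|E\Delta|\le C_1\sigma^2,\qquad\|\Delta\|_8\le C\sigma.$$
Let $G=AF_k(u)=E(a+\Delta)^8$. The binomial expansion gives
$$|G-a^8|\le C(a^6\sigma^2+\sigma^8).$$
Jensen's inequality gives $G\ge(a/2)^8$ whenever $a\ge2C_1\sigma^2$. For large $d$, we have $2C_1\sigma^2\le\sigma$, and there are three cases.

- If $a\ge\sigma$, then $\psi(a^8,G)\le(G-a^8)^2/G\le C\sigma^4$.
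- If $2C_1\sigma^2\le a<\sigma$, then $\psi(a^8,G)\le a^8\log256+G\le C\sigma^8$.
- If $a<2C_1\sigma^2$, then Eq. **10** gives $\log(a^8/G)\le Cd^{3/2}\le C\sigma^{-12}$. Hence $\psi(a^8,G)\le C\sigma^{16}\sigma^{-12}+G\le C\sigma^4$.

The range $u>4J$ contributes only $F_k((4J,\infty))$, which is at most $C/d$ by Eq. **9**. Therefore
$$D(f\|f_k)\le\frac{4J}{A}\,C\sigma^4+\frac Cd\le\frac{Ck^2}d.\qquad∎$$

### E. Proof of Theorem 2

Here constants may depend on the law of $S$ and on $t$.

**A failure on the circle.** Let $S'$ be an independent copy of $S$, and put
$$m(t)=|1-Ee^{-itS}|^2=1-2E\cos(tS)+E\cos\{t(S-S')\}.$$
Suppose that $m$ is nondecreasing on $[0,\infty)$. Its limit then equals its Abel mean, which is $m_\infty=1+\Pr(S=S')$. Since $\int_0^\infty e^{-\varepsilon t}\cos(tx)\,dt=\varepsilon/(\varepsilon^2+x^2)$,
$$\int_0^\infty e^{-\varepsilon t}\{m_\infty-m(t)\}\,dt\le E\frac{2\varepsilon}{\varepsilon^2+S^2}.$$
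The right side tends to zero with $\varepsilon$, by dominated convergence with majorant $1/S$. But $m_\infty-m$ is continuous, nonnegative, and positive at zero, a contradiction. Hence there are $0<t_1<t_2$ with $m(t_1)>m(t_2)$.

Let $b(u)=1+\lambda\cos u$ and $b_t(u)=E\,b(u-tS)$. As $\lambda\to0$,
$$L(t):=\frac1{2\pi}\int_0^{2\pi}\psi(b,b_t)=\frac{\lambda^2m(t)}4+O(\lambda^3).$$
Fix $\lambda\in(0,1/2)$ so small that $L(t_1)>L(t_2)$.

**Transfer to high dimensions.** In section C, take $J=d^{1/4}$ and $F(u)=b(u)w(u/J)^8/A$, where $A\sim J\int w^8$ is the normalizing constant. It suffices to prove that $B_f(\sqrt t)\to L(t)$ for each fixed $t>0$.

Abbreviate $w=w(u/J)$ and let $G(u)=A\,EF_{tS}(u)$. By Eq. **11** and bounded convergence in $S$,
$$\sup_{0<u\le4J}|G-b_tw^8|\to0.$$
Choose $0<r_1<r_2$ with $\Pr(r_1\le tS\le r_2)>0$. Restricting to this event, Eq. **11** and Jensen's inequality give $G\ge\kappa(w-C_2/J)_+^8$. Likewise, Eq. **10** gives $\log(bw^8/G)\le CJd$.

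Where $w\ge2C_2/J$, the ratio $bw^8/G$ is bounded, and $\psi$ is uniformly continuous on $\{(x,y):0\le x\le Cy,\ y\le C\}$. Where $w<2C_2/J$, we have $\psi(bw^8,G)\le CJ^{-7}d+G\to0$ uniformly. Together, these facts show that
$$\sup_{0<u\le4J}\big|\psi(bw^8,G)-w^8\psi(b,b_t)\big|\to0.$$
The smoothed mass beyond $4J$ tends to zero by Eq. **9** and bounded convergence. Averaging the periodic factor now gives
$$B_f(\sqrt t)=\frac1A\int w(u/J)^8\,\psi(b,b_t)\,du+o(1)\to L(t).\qquad∎$$

### F. Proof of Theorem 4

**Part a.** Mirrored Laplace smoothing is a Markov operator on the cube. It acts on cosine coefficients by the multiplier in section A, so Eq. **3** and the rest of that proof apply. Two different bandwidths give the same smoothed density only if $c_{\mathbf{UV}}$ is constant. Eq. **2** gives the first claim.

For the Gaussian kernel, let $d=P+Q$ and let $\tilde c$ be the reflected extension of $c_{\mathbf{UV}}$. For an integer $R$, put $f=R^{-d}\tilde c\,\mathbf 1_{[0,R]^d}$. Then
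$$B_f(h)=D(c_{\mathbf{UV}}\|\bar c_h)+\int f\log\frac{\tilde c*\gamma_{h^2}}{(\tilde c\,\mathbf 1_{[0,R]^d})*\gamma_{h^2}}.$$
Every unit cell has $\tilde c$-mass one. Hence the logarithm is bounded on $[0,R]^d$ uniformly in $R$, and it tends to zero as the distance from the boundary grows. The integral therefore vanishes as $R\to\infty$. *Theorem 3a* and Eq. **2** give the second claim.

**Part b.** Let $W$ have the density $f$ of *Theorem 3b*. Take $\mathbf U$ uniform on $[0,1]^d$ and independent of $W$, and set $\mathbf V=\mathbf U+\tau W$ modulo 1. Then $\mathbf V$ is uniform. For small $\tau$, the density $c_{\mathbf{UV}}$ is smooth and $MI=E\log f(W)-d\log\tau$.

Fix $t>0$ and let $h_t=\tau\sqrt{t/2}$. As $\tau\to0$, almost surely,
$$\tau^d(c_{\mathbf{UV}}*K_{h_t})(\mathbf U,\mathbf V)\to f_t(W).$$
The left side is at most $\sup f$. It is also at least $\kappa'f(W)^{2d+1}$, where $\kappa'>0$ does not depend on $\tau$. To see this, integrate only over displacements of $\mathbf U$ and $\mathbf V$ in inward-pointing cubes whose side is a small multiple of $\tau f(W)$. On these cubes $\tau^dc_{\mathbf{UV}}\ge f(W)/2$, because $f$ is Lipschitz.

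The same limit and bounds hold for $\tau^d\bar c_{h_t}$. The two smoothed marginal densities tend to one and lie in $[3^{-d},1]$ for small $\tau$. Since $E|\log f(W)|<\infty$, dominated convergence gives
$$MI-I(h_t)\to B_f(\sqrt t),\qquad MI-\bar I(h_t)\to B_f(\sqrt t).$$

Fix $\tau$ so that both errors are below $1/d$ at the finitely many times $t=k$ and $t=k\pm1/2$ of *Theorem 3b*. Replace $c_{\mathbf{UV}}$ by $(1-\varepsilon)c_{\mathbf{UV}}+\varepsilon$. This makes the density strictly positive, and by continuity the errors stay below $2/d$ for small $\varepsilon$. The times $1/2$ and $1$ show that the factor in part *a* is attained up to a constant. Moreover, for large $d$,
$$I(h_k)-I(h_{k\pm1/2})\ge\kappa d^{1/4},\qquad1\le k\le d^{1/4}.\tag{12}$$

Finally, $\hat I_3(h)\to I(h)$ almost surely for each fixed $h$. Indeed, the empirical law of the normalized ranks converges weakly to the law of $(\mathbf U,\mathbf V)$. The kernel is Lipschitz, and it is bounded above and away from zero on differences of points of the cube. Thus the logarithms of the three leave-one-out estimates converge uniformly in their argument and in $i$.

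Eq. **12** therefore holds for $\hat I_3$, with a smaller $\kappa$, for all large $n$. Since $\hat I_3$ is continuous in $h$, each of the disjoint intervals $(h_{k-1/2},h_{k+1/2})$ contains a local maximum that exceeds the values at both endpoints by at least $\kappa d^{1/4}$. ∎
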